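# The Price of a Nonlinear Link in Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many labels a selective sampler needs when the instances are arbitrary and the labels follow a generalized linear model. The sampler must estimate the mean of every label it does not query to within ε. For a linear link in dimension d, it is known that $\widetilde O(d/\varepsilon^2)$ queries suffice. We prove that for increasing links of Hölder smoothness $s\ge1$ the optimal number is

$$\widetilde\Theta\Big(d/\varepsilon^2+d\,\big(d/\varepsilon^2\big)^{1/s}\Big).$$

The upper bound is attained in polynomial time, by a query rule that ignores the labels and an estimator that corrects its own bias recursively. The lower bound holds for a single known link and a sequence revealed in advance. In particular, the familiar bound $\widetilde O(d^2/\varepsilon^2)$ for Lipschitz links is optimal even against oblivious adversaries. We also show that one kink in an otherwise linear link forces $\widetilde\Omega(d^{3/2}/\varepsilon^2)$ queries, and that for $d\ge\varepsilon^{-2}$ the optimal Lipschitz rate is attainable without knowing the link.

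## 1. Introduction

In selective sampling, instances arrive one at a time and the learner sees a label only by asking for it. A demanding form of the problem requires the learner to be right whenever it does not ask: it must then report the mean of the label to within ε. Cesa-Bianchi, Gentile and Orabona (2009) proved that their Parametric BBQ algorithm does this with $\widetilde O(d/\varepsilon^2)$ queries on every fixed sequence in $\mathbb R^d$. Thus an arbitrary sequence costs about as much as ordinary estimation from i.i.d. data.

Their proof needs the mean of the label to be exactly linear in the instance. Binary labels are more often modelled as $\mathbb E\,Y_t=\sigma(u^\top x_t)$, for an increasing link σ. In this model, confidence sets for $u$ give $\widetilde O(d^2/\varepsilon^2)$ queries. When the slope of σ lies between two positive constants, the link changes all distances by at most a constant factor, so the second factor of d looks like an artifact of the analysis.

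We show that it is not, and that the true cost depends on the fine structure of the link. For links of smoothness $s\ge 1$, the optimal number of queries is, up to logarithms,

$$N_s(d,\varepsilon)=\frac d{\varepsilon^2}+d\Big(\frac d{\varepsilon^2}\Big)^{1/s}.\tag{1}$$

Lipschitz links cost $d^2/\varepsilon^2$. Links with a bounded second derivative cost $d/\varepsilon^2+d^{3/2}/\varepsilon$. For $s>1$, the rate of BBQ survives exactly when $\varepsilon^{-2}$ is at least of order $d^{1/(s-1)}$, again up to logarithms.

The second term has a simple interpretation. With n well-spread labels, each margin $u^\top x_i$ is known up to noise of size $\sqrt{d/n}$. At that scale the link differs from a polynomial by up to $(d/n)^{s/2}$, which leaves a systematic error. Extrapolation to a new instance averages noise out, but it can amplify systematic errors by $\sqrt d$. Solving $\sqrt d\,(d/n)^{s/2}=\varepsilon$ gives the second term of (1).

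Each half of the proof has an obstacle to overcome. For the upper bound, an instance may never be repeated, so the independent measurements needed to remove the bias must come from other instances. For the lower bound, one hard extrapolation is useless, because the learner can just query it. We need a design on which *every* point is a hard extrapolation from all the others.

### 1.1. Related work and comparison

The accuracy requirement above is that of the KWIK model (Li et al., 2008), in the oblivious form used by Cesa-Bianchi et al. (2009). For adaptive adversaries and a linear link, Strehl and Littman (2008) obtained $\widetilde O(d^3/\varepsilon^4)$. The confidence bounds of Dekel et al. (2012) give $\widetilde O(d^2/\varepsilon^2)$.

Agarwal (2013) studied selective sampling with a known nonlinear link. Sekhari et al. (2023) treated general classes, with a query bound governed by the product of the eluder dimension and the regret of online regression. Both factors are $\widetilde O(d)$ for every known link considered here (see Russo & Van Roy, 2013, for the first). Our results show that these two quantities do not determine the oblivious KWIK complexity: every exponent of d in $(1,2]$ occurs.

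The closest upper bounds are fixed-design confidence intervals (Li et al., 2017; Jun et al., 2021). They have the linear width, but only after order $d^2$ labels. For the logistic link, Mason et al. (2022) traced this burn-in to the bias of maximum likelihood and conjectured that a correction could lower it to $d^{4/3}$. Bae and Lee (2026) use sample splitting and a one-step correction in logistic bandits. For i.i.d. data, Lin et al. (2024) showed that the jackknife works with about $d^{3/2}$ observations. Our estimator works on arbitrary designs of small leverage and at every order of smoothness. Its use of independent estimates in a Taylor expansion comes from functional estimation (Nemirovski, 2000; Koltchinskii & Li, 2023).

Our lower bound draws on two known ideas. One is moment matching (Lepski et al., 1999). The other is the $\sqrt d$ amplification of errors in misspecified linear models (Du et al., 2020; Lattimore et al., 2020). There the adversary chooses an error freely at each point. Here the model is correct and known, and as many as $\widetilde\Omega(d^2)$ errors must be produced by d parameters.

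Learning with an unknown link from i.i.d. data goes back to the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). In et al. (2026) study active regression with an unknown link, for an aggregate loss on a design given in advance. These works do not certify individual predictions on a stream.

## 2. Preliminaries

The instances $x_1,\dots,x_T\in\mathbb R^d$ are fixed in advance and satisfy $\|x_t\|\le1$. A target $u$ is *admissible* if $\|u\|\le U$ and all margins $\Delta_t=u^\top x_t$ lie in $[-1,1]$. The labels $Y_t\in\{-1,+1\}$ are independent, with means $\mu_t=\sigma(\Delta_t)$. The learner knows T and $U\ge1$. It also knows σ, except in Section 5.

At step t the learner sees $x_t$ and either queries $Y_t$ or outputs an estimate $\widehat\mu_t$. We call it *$(\varepsilon,\delta)$-reliable* if, for every sequence and admissible target, with probability at least $1-\delta$ all its outputs satisfy $|\widehat\mu_t-\mu_t|\le\varepsilon$. We write $N_T$ for the number of queries.

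Fix $s\ge1$ and $a\in(0,1]$, and let r be the largest integer strictly smaller than s. The class $\Sigma_s(a)$ consists of the functions $\sigma:\mathbb R\to\mathbb R$ that map $[-1,1]$ into itself and satisfy

$$a\le\frac{\sigma(z)-\sigma(z')}{z-z'}\le1,\qquad |\sigma^{(k)}|\le \frac1a\ \ (1\le k\le r),\qquad |\sigma^{(r)}(z)-\sigma^{(r)}(z')|\le\frac{|z-z'|^{s-r}}a .$$

Only the values on $[-1,1]$ affect the labels. After a change outside that interval, the logistic and probit links belong to $\Sigma_s(a)$ for every s and a suitable a.

The letters $c,C$ denote positive constants depending only on s and a. We set

$$L=\Big\lceil C_0\ln\frac{2dTU}{\varepsilon\delta}\Big\rceil,$$

where $C_0=C_0(s,a)$ is chosen last and is sufficiently large. Tildes hide constants and powers of L, whose exponents may depend on s. We use the following known facts.

**Lemma 1**

1. *(Ledoux, 2001, Chapter 5.) If Z has density $e^{-V}$ on $\mathbb R^n$ with $\nabla^2V\succeq I/4$, and f is λ-Lipschitz, then $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge y)\le2\exp(-y^2/(8\lambda^2))$.*
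2. *(Tropp, 2012.) If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|\le\tau^2$ and $\|\sum_i\mathbb EX_i^2\|\le\tau^2$, then $\mathbb P(\|\sum_iX_i\|\ge1/4)\le2d\exp(-1/(35\tau^2))$.*
3. *(Kerdock, 1972; MacWilliams & Sloane, 1977, Chapter 15.) For even $k\ge4$ there are $2^{k-1}$ quadratic forms on $\mathbb F_2^k$ such that the sum of any two distinct ones has a nondegenerate associated bilinear form.*
4. *(Pinsker's inequality.) Take ρ independent labels with means in $[-\frac12,\frac12]$. Changing each mean by at most γ changes their joint law by at most $\gamma\sqrt\rho$ in total variation.*

## 3. A selective sampler for smooth links

BBQ skips a label when the current instance has small leverage with respect to the queried ones. We require more, because correcting the bias also needs good estimates at the instances used for training. For a set S of time steps, let

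$$A_S=U^{-2}I+\sum_{i\in S}x_ix_i^\top .$$

Call S a *core* if $x_i^\top A_S^{-1}x_i\le h$ for all $i\in S$. The parameters are

$$M=\big((r+1)L\big)^{r+1},\qquad \ell=\frac1L\min\Big\{\varepsilon,\Big(\frac{\varepsilon^2}{Md}\Big)^{1/(2s)}\Big\},\qquad h=\frac{\ell^2}{ML^2}.\tag{2}$$

> **Algorithm 1** The core sampler
>
> **Initialization:** $Q=\emptyset$.
>
> **For** $t=1,\dots,T$:
> 1. Set $S=Q\cup\{t\}$. While some $i\in S$ has $x_i^\top A_S^{-1}x_i>h$, delete it from S.
> 2. If S is empty, query $Y_t$ and add t to Q.
> 3. Otherwise output $\widehat\mu_t=\sigma(\widehat\Delta_t)$, with $\widehat\Delta_t$ computed from S by Algorithm 2 below.

**Theorem 1** *For every $\sigma\in\Sigma_s(a)$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-reliable. On every sequence it issues $N_T=\widetilde O\big(N_s(d,\varepsilon)\big)$ queries.*

The queries depend only on the instances. Each step takes a number of arithmetic operations, and of evaluations of σ and its derivatives, that is polynomial in d, $1/\varepsilon$ and L.

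The estimator rests on a scalar correction. Write $[z]_\ell$ for z clipped to $[-\ell,\ell]$. If $r\le1$, set $\Psi=0$. Otherwise set

$$\Psi(g_0,\dots,g_r)=\big[\sigma'(g_0)-\sigma'(g_2)\big]_\ell\,[g_1-g_0]_\ell+\sum_{k=2}^r\frac{c_k(g_0)}{k!}\prod_{j=1}^k[g_j-g_0]_\ell ,$$

where $c_k=\sigma^{(k)}$ for $k<r$, and $c_r(g)=\big(\sigma^{(r-1)}(g+\ell)-\sigma^{(r-1)}(g)\big)/\ell$. Every term has at least two small factors, so Ψ is insensitive to errors in its arguments.

**Lemma 2** *Let $\ell\le1$. Then Ψ is $C\ell$-Lipschitz in each argument. Moreover, let $G_0,\dots,G_r$ be independent with common mean z, and suppose that $\mathbb P(|G_j-z|\ge y)\le2e^{-y^2/(2\nu^2)}$ for all $y>0$, where $\nu\le\ell$. Then*

$$\big|\mathbb E[\sigma(G_0)+\Psi(G_0,\dots,G_r)]-\sigma(z)\big|\le C\ell^s+Ce^{-c\ell^2/\nu^2}.$$

**Proof:** If $r\le1$, expanding σ at z gives the bound $C\,\mathbb E|G_0-z|^s\le C\ell^s$.

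Let $r\ge2$. Each clipped factor is C-Lipschitz and at most ℓ in absolute value. Each $c_k$ is bounded by C and is $(C/\ell)$-Lipschitz. The first claim follows, since each term has at least two clipped factors.

Let $\Psi^\circ$ be Ψ without clipping. Independence gives $\mathbb E[\sigma'(G_2)(G_1-G_0)]=0$. Conditioning the other terms on $G_0$ yields

$$\mathbb E[\sigma(G_0)+\Psi^\circ]=\mathbb E\Big[\sigma(G_0)+\sigma'(G_0)(z-G_0)+\sum_{k=2}^r\frac{c_k(G_0)}{k!}(z-G_0)^k\Big].$$

We have $|c_r-\sigma^{(r)}|\le C\ell^{s-r}$. By Taylor's theorem, the right side differs from $\sigma(z)$ by at most

$$C\,\mathbb E|G_0-z|^s+C\ell^{s-r}\,\mathbb E|G_0-z|^r\le C\ell^s .$$

Finally, $\Psi=\Psi^\circ$ unless some $|G_j-z|$ exceeds $a\ell/2$, and $\mathbb E(\Psi-\Psi^\circ)^2\le C$. The Cauchy–Schwarz inequality gives $\mathbb E|\Psi-\Psi^\circ|\le Ce^{-c\ell^2/\nu^2}$. □

Now fix a core S containing t, and change coordinates by setting

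$$v_i=\sqrt M\,A_S^{-1/2}x_i,\qquad \Lambda=U^{-2}A_S^{-1}.$$

The estimator is gradient descent, with the link corrected by Ψ. The auxiliary estimates that Ψ needs come from recursive calls on fresh data.

> **Algorithm 2** The recursive estimator
>
> Assign each $i\in S\setminus\{t\}$ independently and uniformly to one of M folds. Set $Z_i=Y_i+\xi_i$, where the $\xi_i$ are independent $N(0,2)$ variables.
>
> EST(0) returns 0. For $k\ge1$, EST(k) starts from $w_0=0$, repeats the following step L times, and returns $w_0$:
> 1. Obtain $w_1,\dots,w_r$ from r new calls to EST(k−1).
> 2. Take a fold F that no call has used yet, and update
> $$w_0\leftarrow w_0-\tfrac12\Lambda w_0+\tfrac12\sum_{i\in F}v_i\Big(Z_i-\sigma(v_i^\top w_0)-\Psi(v_i^\top w_0,\dots,v_i^\top w_r)\Big).\tag{3}$$
>
> **Output** $\widehat\Delta_t=v_t^\top w$, where w is returned by EST(r+1).

By induction, EST(k) uses at most $((r+1)L)^k$ folds, so M folds suffice. The Gaussian noise is added so that Lemma 1(1) applies.

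**Lemma 3** *Let $\ell\le1/L$ and $h=\ell^2/(ML^2)$. If S is a core with $n\le T$ elements and $t\in S$, then with probability at least $1-\delta/T$,*

$$|\widehat\Delta_t-\Delta_t|\le2\ell+C\sqrt{Mhn}\;\ell^s .$$

**Proof:** Put $\theta=A_S^{1/2}u/\sqrt M$ and $\tau=\sqrt{Mh}=\ell/L$. Then

$$v_i^\top\theta=\Delta_i,\qquad\|v_i\|\le\tau,\qquad\Lambda+\frac1M\sum_{i\in S}v_iv_i^\top=I .$$

Also $\|\theta\|^2\le n+1$ and $\|\Lambda\theta\|^2\le\theta^\top\Lambda\theta\le1$.

*The folds.* The matrix $B_F=\Lambda+\sum_{i\in F}v_iv_i^\top$ has expectation $I-v_tv_t^\top/M$. By Lemma 1(2), all folds satisfy $I/2\preceq B_F\preceq2I$, except with probability $2dMe^{-1/(35\tau^2)}\le\delta/(2T)$. We condition on such a partition. This does not affect the law of the labels.

*One step is a contraction.* Consider (3) without the terms in Z and Ψ. Its values at $w_0$ and $w_0'$ differ by $(I-H/2)(w_0-w_0')$, where $H=\Lambda+\sum_{i\in F}q_iv_iv_i^\top$ and the $q_i\in[a,1]$ are secant slopes of σ. Since $aI/2\preceq H\preceq2I$, we have $\|I-H/2\|\le1-a/4$.

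The matrix with rows $v_i$, $i\in F$, has norm at most $\sqrt2$. Hence, by Lemma 2, the results of (3) on two sets of inputs differ by at most

$$\Big(1-\frac a4\Big)\|w_0-w_0'\|+C_1\ell\sum_{j=0}^r\|w_j-w_j'\|+\|Z-Z'\| ,\tag{4}$$

for a constant $C_1=C_1(s,a)$. As $\ell\le1/L$, we may assume $C_1(r+1)\ell\le a/8$.

*An ideal run.* For the analysis, run the algorithm a second time on the same Z, with two changes. First, replace every initial zero vector, including the output of EST(0), by θ. Second, add to each update (3) the deterministic vector $b_F$ that makes the expectation of its result equal to θ. These vectors are defined one after another, in the order of execution.

By (4) and induction, every vector of the ideal run is an $(8/a)$-Lipschitz function of Z, because $(1-a/8)(8/a)+1=8/a$. The $Z_i$ are independent, and the negative log-density of $Z_i$ has second derivative

$$\tfrac12-\tfrac14\operatorname{Var}(Y_i\mid Z_i)\ge\tfrac14 .$$

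Lemma 1(1) therefore shows that, for every ideal vector $w^*$ and every $i\in S$,

$$\mathbb P\big(|v_i^\top w^*-\Delta_i|\ge y\big)\le2e^{-y^2/(2\nu^2)},\qquad\nu=\frac{16\tau}a=\frac{16\ell}{aL}\le\ell.\tag{5}$$

The inputs $w_0^*,\dots,w_r^*$ of an ideal step depend on disjoint folds, so they are independent. Each has mean θ. By Lemma 2, the numbers

$$e_i=\mathbb E\big[\sigma(v_i^\top w_0^*)+\Psi(v_i^\top w^*_0,\dots,v_i^\top w^*_r)\big]-\sigma(\Delta_i)$$

satisfy $|e_i|\le C\ell^s+Ce^{-cL^2}\le C\ell^s+T^{-1/2}$. Taking expectations in (3) gives $b_F=\frac12\Lambda\theta+\frac12\sum_{i\in F}v_ie_i$. Thus

$$\|b_F\|\le b:=C\big(1+\sqrt n\,\ell^s\big).$$

*Comparing the runs.* Let $\beta_k$ be the largest distance between the real and ideal outputs of a call to EST(k), over all such calls and all Z. Then $\beta_0\le\sqrt{n+1}$. By (4), one step of EST(k) turns a distance D between the two runs into at most $(1-a/8)D+C_1r\ell\beta_{k-1}+b$. After L steps,

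$$\beta_k\le(1-a/8)^L\sqrt{n+1}+\frac8a\big(C_1r\ell\beta_{k-1}+b\big)\le C\ell\beta_{k-1}+C\big(1+\sqrt n\,\ell^s\big).$$

Since $r+1\ge s$, iterating gives $\beta_{r+1}\le C(1+\sqrt n\,\ell^s)$.

By (5), the final ideal vector satisfies $|v_t^\top w^*-\Delta_t|\le\ell$, except with probability $2e^{-cL^2}\le\delta/(2T)$. The real error is then at most $\ell+\tau\beta_{r+1}$. This proves the claim, because $C\tau\le\ell$. □

**Proof:** [of Theorem 1] Deleting i from S multiplies $\det A_S$ by $1-x_i^\top A_S^{-1}x_i\le e^{-h}$. At the time of the last query, all of Q was deleted in this way. Therefore

$$h|Q|\le\ln\det(U^2A_Q)\le d\ln(1+U^2T)\le dL .$$

Substituting (2) gives

$$N_T\le dML^5\max\big\{\varepsilon^{-2},(Md/\varepsilon^2)^{1/s}\big\}=\widetilde O\big(N_s(d,\varepsilon)\big).$$

Consider a step with no query, so that S is a nonempty core. Leverages decrease when a set grows, so the deletion loop never removes a member of a core contained in its starting set. If S were contained in Q, it would have survived the loop at the last query. Hence $t\in S$.

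The set S does not depend on the labels, and it has $n\le2dL/h$ elements. By Lemma 3 and (2), with probability at least $1-\delta/T$,

$$|\widehat\mu_t-\mu_t|\le|\widehat\Delta_t-\Delta_t|\le2\ell+C\sqrt{MdL}\,\ell^s\le\frac{2\varepsilon}L+C\varepsilon L^{1/2-s}\le\varepsilon .$$

A union bound over t completes the proof. □

**Remark 1** *Lemma 3 is also a result on fixed-design estimation. If all leverages are $O(d/n)$ and $n/d$ exceeds a suitable power of L, its error is $\widetilde O\big(\sqrt{d/n}+\sqrt d\,(d/n)^{s/2}\big)$. For $s>1$ this is the least-squares rate, up to logarithms, once $n\ge d^{s/(s-1)}$. The exponents $2$, $3/2$ and $4/3$ mentioned in Section 1.1 correspond to $s=2,3,4$.*

## 4. A matching lower bound

**Theorem 2** *For every $s\ge1$ there is a link $\sigma_s\in\Sigma_s(1/4)$ with the following property. For all $d\ge C$ and $\varepsilon\le c$, with $U=\sqrt d$, there is a sequence of length*

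$$T\ge c\,N_s(d,\varepsilon)/\ln^{14}d$$

*on which every $(\varepsilon,1/8)$-reliable sampler has $\mathbb EN_T\ge T/2$ for some admissible target.*

The link does not depend on d or ε. The sampler may know the whole sequence in advance, and longer horizons are covered by padding. We begin by reducing the claim to a testing problem.

**Lemma 4** *Let the sequence list a finite set of points, each ρ times. Suppose there are a number b, a distribution $\pi_0$ on admissible targets, and one such distribution $\pi_p$ for each point p, such that:*

1. *the mean at p exceeds $b+\varepsilon$ under one of $\pi_0,\pi_p$, and is below $b-\varepsilon$ under the other;*
2. *the laws of $(Y_1,\dots,Y_T)$ under $\pi_0$ and $\pi_p$ are within $1/4$ in total variation.*

*Then every $(\varepsilon,1/8)$-reliable sampler has $\mathbb EN_T\ge T/2$ under $\pi_0$.*

**Proof:** Consider the event that some copy of p receives an output at least b, and the event that some copy receives an output below b. One of them implies an error under $\pi_0$, so its $\pi_0$-probability is at most $1/8$. The other implies an error under $\pi_p$, so its $\pi_0$-probability is at most $1/8+1/4$. Thus all copies of p are queried with probability at least $1/2$. Summing over p gives the claim. □

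**The design.** Let $q=2^k$ with $k\ge4$ even, and let $m\le q/2$ be a power of two. Take m of the quadratic forms $f_1,\dots,f_m$ from Lemma 1(3). For $b\le m$ and $y\in\mathbb F_2^k$, define

$$\zeta_{b,y}=q^{-1/2}\big((-1)^{f_b(w)+y\cdot w}\big)_{w\in\mathbb F_2^k}\in\mathbb R^q .$$

For each b these vectors form an orthonormal basis. For $b\ne b'$ we claim that

$$\langle\zeta_{b,y},\zeta_{b',y'}\rangle=q^{-1/2}(-1)^{P(y)},\tag{6}$$

where P is a polynomial over $\mathbb F_2$ of degree at most two that depends on $b,b',y'$.

Indeed, $f=f_b+f_{b'}$ satisfies $f(w+w')=f(w)+f(w')+w^\top Bw'$ with B invertible. Shifting the summation variable by $w'=B^{-1}(y+y')$ shows that the inner product equals

$$(-1)^{f(w')}\,q^{-1}\sum_w(-1)^{f(w)} .$$

Its modulus does not depend on y, so it is $q^{-1/2}$ by Parseval's identity. This proves (6).

Split each basis into groups of m vectors, giving q groups in all. Let $\varphi(y)\in\{0,1\}^K$ list the multilinear monomials of degree at most two in y, starting with the constant one. Here $K\le k^2$. The point $(b,y)$, in group G, is the instance

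$$x_{b,y}=(K+2)^{-1/2}\big(1,\ \zeta_{b,y},\ e_G\otimes\varphi(y)\big)\in\mathbb R^{1+q+qK},$$

where $e_G$ is a standard basis vector of $\mathbb R^q$. Its norm is at most one. A target $u=\sqrt{K+2}\,\big(z_0,\vartheta,(W_G)_G\big)$ gives it the margin

$$z_0+\langle\zeta_{b,y},\vartheta\rangle+\langle\varphi(y),W_G\rangle .$$

Taking ϑ proportional to $\zeta_p$ changes the margin at p. It also leaves a trace, smaller by a factor $\sqrt q$, on all the other bases. With a linear link, the learner would detect this trace. By (6), however, its signs within a group are described by only K bits. We store these bits in $W_G$, and the link uses them to cancel the trace exactly.

**Proof:** [of Theorem 2]

*The link.* Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. For $i\ge1$ and $j\ge3$, put $z_{ij}=2^{-i}(1+2^{-j})$ and $\lambda_{ij}=2^{-i}4^{-j}$. Define

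$$\sigma_s(z)=\frac z2+c_s\sum_{i\ge1}\sum_{j\ge3}\sum_{n=0}^{2^{j-2}}(-1)^n\lambda_{ij}^s\;\omega\Big(\frac{z-z_{ij}}{\lambda_{ij}}-n\Big).$$

The bumps with indices $(i,j)$ are supported in $2^{-i}\big(1+2^{-j}(\frac{15}{16},\frac{21}{16})\big)$. Hence all bumps have disjoint supports, and those with index i lie in $(2^{-i},2^{-i+1})$.

For $l\le r+1$, the l-th derivative of a bump of width λ is at most $Cc_s\lambda^{s-l}$. The series and its first r derivatives therefore converge uniformly. Each bump is $Cc_s$-Lipschitz, and its r-th derivative is $(s-r)$-Hölder with constant $Cc_s$. Any two points meet at most two supports, so the sum has the same properties with doubled constants. For a small enough $c_s\le1/8$, we get $\sigma_s\in\Sigma_s(1/4)$. Also $\sigma_s(0)=0$.

Fix $(i,j)$, and write $z_0=z_{ij}$, $\lambda=\lambda_{ij}$ and $\alpha=c_s\lambda^s$. Since $2\alpha\le\lambda/4$,

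$$\sigma_s\big(z_0+n\lambda-2\alpha(-1)^n\big)=\tfrac12(z_0+n\lambda)\qquad(0\le n\le2^{j-2}).\tag{7}$$

*The parameters.* Let q be the largest power of four with $1+q+qK\le d$, so that $q\ge cd/\ln^2d$. Let $J=k+3$, and choose i with $2^{-i}\in(4\varepsilon,8\varepsilon]$. Let λ be the smallest number of the form $2^{-i}4^{-j}$, $j\in\mathbb Z$, for which

$$\gamma:=2c_s\lambda^s\sqrt q\ge20\varepsilon .$$

Then $\gamma\le C\varepsilon$, and $\lambda^{-2}$ is within constant factors of $(q/\varepsilon^2)^{1/s}$. Every point will be repeated $\rho=\lfloor1/(64\gamma^2)\rfloor\ge c/\varepsilon^2$ times.

Suppose first that $\lambda>\varepsilon/(2KJ)^2$. Then $N_s(d,\varepsilon)\le C(d/\varepsilon^2)\ln^{14}d$, and a simpler design suffices. Use the $d-1$ points $(e_1+e_p)/\sqrt2$, for $2\le p\le d$. Let all margins equal $5\varepsilon$ under $\pi_0$, and let $\pi_p$ change only the margin at p, to $-5\varepsilon$. Lemma 1(4) and Lemma 4, with threshold zero, give the claim.

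Now suppose that $\lambda\le\varepsilon/(2KJ)^2$. Then $j\ge3$ and $2^{j-2}\ge KJ$. Let m be the largest power of two with

$$m\le q/2\qquad\text{and}\qquad2m\rho(\lambda KJ)^2\le1.\tag{8}$$

The value $m=1$ is feasible. Whichever constraint is binding, $m\rho\ge c/(\lambda KJ)^2$; for the first constraint this follows from $q/\varepsilon^2\ge(q/\varepsilon^2)^{1/s}$. As $\lambda\le\varepsilon$, the sequence has length

$$T=qm\rho\ge c\,N_s(d,\varepsilon)/\ln^{10}d .$$

*The targets.* Each group has a random vector $V_G\in\{0,\dots,J\}^K$. All entries of all these vectors are independent. Each entry is a Binomial$(J,\frac12)$ variable conditioned on a prescribed parity.

- Under $\pi_0$, set $\vartheta=0$. In every group all parities are even, and $W_G=\lambda V_G-2\alpha e_1$.
- Under $\pi_p$, set $\vartheta=-\gamma\zeta_p$. Groups in the basis of p are treated as under $\pi_0$. In any other group, the parities are the coefficients of the polynomial P in (6), and $W_G=\lambda V_G$.

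For a point $(b,y)$ in group G, put $n=\langle\varphi(y),V_G\rangle\le KJ$. In the last case above, $n\equiv P(y)$ modulo 2, and $\gamma/\sqrt q=2\alpha$. In the other cases n is even. So every margin has the form $z_0+n\lambda-2\alpha(-1)^n$, and (7) shows that the label mean is

$$\tfrac12\big(z_0+\lambda\langle\varphi(y),V_G\rangle\big).\tag{9}$$

The only exception is the point p under $\pi_p$, whose margin is smaller by γ.

The ordinary margins lie in $(4\varepsilon,16\varepsilon)$, and the exceptional one lies in $(-\gamma,-4\varepsilon)$. Thus condition 1 of Lemma 4 holds with threshold zero. The targets are admissible, since

$$\|u\|^2\le CK\big(\varepsilon^2+q\lambda^2J^2K\big)\le C\varepsilon^2(K+q)\le d.\tag{10}$$

*The parities are hidden.* Under $\pi_p$, replace the means of the ρ labels at p by (9). By Lemma 1(4), applied conditionally on the $V_G$, this changes the law of the labels by at most $1/8$. The resulting law and the law under $\pi_0$ are both products over groups, and they differ only through the prescribed parities.

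Fix a group. Write its $m\rho$ means as $\nu+\delta_l$, where $\nu=z_0/2$ and $0\le\delta_l\le\eta:=\lambda KJ/2$. Use independent labels of mean ν as a reference measure. The variables $\chi_l=Y_l/(1+\nu Y_l)$ are then independent and centered, with variance $1/(1-\nu^2)\le2$. The labels of the group have density

$$\mathbb E_V\prod_l(1+\delta_l\chi_l)=\sum_I\Big(\mathbb E_V\prod_{l\in I}\delta_l\Big)\prod_{l\in I}\chi_l .\tag{11}$$

We have $\sum_n(-1)^n\binom Jn g(n)=0$ for every polynomial g of degree less than J. So the even and odd binomial laws have the same moments of order less than J. Since each $\delta_l$ is linear in $V_G$, the coefficients in (11) with $|I|<J$ do not depend on the parities. The other coefficients lie in $[0,\eta^{|I|}]$.

By orthogonality and (8), the squared $L^2$ distance between two such densities is at most

$$\sum_{n\ge J}(2m\rho\eta^2)^n\le\tfrac43\,4^{-J}.$$

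Their total variation distance is therefore at most $2^{-J}$. Summing over groups gives $q2^{-J}=1/8$. Condition 2 of Lemma 4 follows, and so does the theorem. □

**Remark 2** *All these targets satisfy $|\mu_t|>\varepsilon$ at every step, and the proof uses only the signs of the outputs. The bound thus also applies to samplers that only have to report the Bayes label under a hard margin. For $s=1$, (10) gives $\|u\|=O(\varepsilon\ln^3d)$. Hence the bound $\widetilde\Omega(d^2/\varepsilon^2)$ holds even with $U=1$, whenever $\varepsilon\le c/\ln^3d$.*

The link $\sigma_s$ oscillates at many scales. The same design shows that a polynomial loss occurs for a much simpler link.

**Theorem 3** *For $\sigma(z)=\max\{z,z/2\}$, the conclusion of Theorem 2 holds with $T\ge d^{3/2}/(\varepsilon^2\ln^Cd)$.*

**Proof:** Use the design above, but let φ list all monomials of degree at most four, adjusting the normalization. Take q as large as the dimension allows, so that $q\ge cd/\ln^4d$. We keep K for the number of monomials of degree at most two. Put $\gamma=3\varepsilon$, $\alpha=\gamma/\sqrt q$ and $\rho=\lfloor1/(64\gamma^2)\rfloor$.

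Let $\mathcal G$ be the set of real polynomials of degree at most two that are bounded by $C\alpha K^3$ on $\{0,\dots,K\}$. We first show that every function $e:\{0,\dots,K\}\to[-\alpha,\alpha]$ is an average of functions $\sigma\circ g$ with $g\in\mathcal G$.

The second differences $c_j$ of $e(n)+2\alpha n^2$ lie in $[0,8\alpha]$. That function is therefore an affine function plus $\sum_{j=1}^{K-1}c_j\max\{n-j,0\}$. Since $\max\{z,0\}=\sigma(2z)-z$ and σ is positively homogeneous,

$$e(n)=\sum_{j=1}^{K-1}\sigma\big(2c_j(n-j)\big)+g_0(n),$$

where $g_0$ is quadratic and bounded by some $B\le C\alpha K^2$. Also $g_0=\sigma(g_0+B)+\sigma(-2B)$. By homogeneity again, the resulting sum of $K+1$ terms is an average of the required kind.

It follows that there is a random $g\in\mathcal G$ with

$$\mathbb E\,\sigma\big(g(n)+\alpha(-1)^n\big)=0\qquad(0\le n\le K).\tag{12}$$

Otherwise, separation from a compact convex set would give a vector w with $\|w\|_1=1$ and $\sum_nw_n\sigma(g(n)+\alpha(-1)^n)>0$ for all $g\in\mathcal G$. As σ is 1-Lipschitz, we would have $\sum_nw_n\sigma(g(n))>-\alpha$ for all $g\in\mathcal G$. This contradicts the representation of $e=-\alpha\operatorname{sgn}(w)$.

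Under $\pi_0$, let $u=0$. Under $\pi_p$, let $z_0=0$ and $\vartheta=\gamma\zeta_p$, and let $W_G=0$ for the groups in the basis of p. In any other group, let $n(y)$ count the monomials of P that equal one at y. Draw an independent g as in (12). Since $g(n(y))$ has degree at most four in y, we can choose $W_G$ with $\langle\varphi(y),W_G\rangle=g(n(y))$ and $\|W_G\|\le C\alpha K^5$. These targets have norm at most $\varepsilon\ln^Cd$ and are admissible for large d.

The mean at p is 0 under $\pi_0$ and $3\varepsilon$ under $\pi_p$. The labels at p contribute at most $1/8$ to the total variation distance.

In a group outside the basis of p, the conditional means are bounded by $\eta=C\alpha K^3$. Apply (11) with $\nu=0$. The coefficients with $|I|=1$ vanish by (12). If $m\rho\eta^2\le1/2$, the $\chi^2$ divergence from fair labels is therefore at most $2(m\rho\eta^2)^2$, and so is the relative entropy. By additivity and Pinsker's inequality, these groups together contribute at most $\sqrt q\,m\rho\eta^2$. This is at most $1/8$ for a power of two m of order $\sqrt q/K^6$. Lemma 4 applies with threshold $3\varepsilon/2$ and $T=qm\rho$. □

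## 5. A guarantee for unknown links

We now show that, for Lipschitz links and $d\ge\varepsilon^{-2}$, knowing the link does not improve the worst-case rate. Let $\psi=\sigma^{-1}$. The model can be written as $u^\top x_t-\psi(\mu_t)=0$, which is linear in the pair $(u,\psi)$. This parametrization appears in Acharyya and Ghosh (2014). We combine it with an online Newton step and its confidence bound (Hazan et al., 2007; Zhang et al., 2016).

Let $k=\lceil(d+\varepsilon^{-2})L\rceil$. Let $\phi(p)\in\mathbb R^{k+1}$ contain the weights for linear interpolation at p from $k+1$ equally spaced points of $[-1,1]$, including the endpoints. Define

$$f(x,p)=\big(x,-\phi(p)\big),\qquad R^2=U^2+\frac{4(k+1)}{a^2},$$

$$\Gamma=(d+k+1)\ln(1+2TR^2),\qquad\beta=2+\frac8{a^2}\ln\frac1\delta+\frac{32\,\Gamma}{a^2}.$$

> **Algorithm 3** The link-free sampler
>
> **Initialization:** $A=R^{-2}I$ and $\theta=0$, in dimension $d+k+1$.
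>
> **For** $t=1,\dots,T$:
> 1. Project θ, in the norm $\|\cdot\|_A$, onto $\{\theta':\theta'^\top f(x_t,-1)\ge0\ge\theta'^\top f(x_t,1)\}$.
> 2. Find $p_t\in[-1,1]$ such that $f_t=f(x_t,p_t)$ satisfies $\theta^\top f_t=0$.
> 3. If $\beta f_t^\top A^{-1}f_t\le\varepsilon^2/4$, output $\widehat\mu_t=p_t$.
> 4. Otherwise query $Y_t$, set $A\leftarrow A+f_tf_t^\top$, and then set $\theta\leftarrow\theta+\frac2a(Y_t-p_t)A^{-1}f_t$.

The root in step 2 exists by continuity.

**Theorem 4** *Algorithm 3 is $(\varepsilon,\delta)$-reliable for every unknown $\sigma\in\Sigma_1(a)$, and it issues*

$$N_T=\widetilde O\big((d+\varepsilon^{-2})^2/\varepsilon^2\big)$$

*queries. This remains true if each instance is chosen as a function of the past, provided $Y_t$ has conditional mean $\sigma(u^\top x_t)$.*

By Theorem 2, for $a\le1/4$ and $d\ge\varepsilon^{-2}$ the optimal rate is therefore $\widetilde\Theta(d^2/\varepsilon^2)$. It makes no difference whether the link is known, or whether the adversary is adaptive.

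**Proof:** Each query multiplies $\det A$ by more than $1+\varepsilon^2/(4\beta)$, while $\ln\det(R^2A)\le\Gamma$ throughout. Hence $N_T\le8\beta\Gamma/\varepsilon^2$, which is the stated bound.

The function ψ has slopes in $[1,1/a]$ and is bounded by $2/a$ on $[-1,1]$. Let $\theta^*$ consist of $u$ and the values of ψ on the grid, so that $\|\theta^*\|\le R$. The interpolation error is at most $\eta=2/(ak)$. The choice of k gives

$$64\,\Gamma\eta^2\le a\varepsilon^2,\tag{13}$$

and in particular $\eta\le\varepsilon/2$. Put $g_t=f_t^\top\theta^*$. Then $g_t=\psi(\mu_t)-\psi(p_t)+e_t$ with $|e_t|\le\eta$. Hence $\mu_t-p_t=q_t(g_t-e_t)$ for some $q_t\in[a,1]$. It follows that

$$|\mu_t-p_t|\le|g_t|+\eta,\qquad(\mu_t-p_t)g_t\ge\tfrac34ag_t^2-\eta^2.\tag{14}$$

We track $D=\|\theta-\theta^*\|_A^2$, which is initially at most one. The set in step 1 contains $\theta^*$, because $\psi(-1)\le\Delta_t\le\psi(1)$. So the projection cannot increase D.

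At a query, let $A'$ be the updated matrix. Using $\theta^\top f_t=0$, the change in D equals

$$g_t^2-\frac4a(Y_t-p_t)g_t+\frac4{a^2}(Y_t-p_t)^2f_t^\top A'^{-1}f_t .$$

By (14), this is at most

$$\Big[-2g_t^2-\frac4a(Y_t-\mu_t)g_t\Big]+\frac{4\eta^2}a+\frac{16}{a^2}f_t^\top A'^{-1}f_t .$$

We sum the three terms separately over the queries.

- By Hoeffding's lemma, the exponential of $a^2/4$ times the bracket has conditional mean at most one. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ all partial sums of the brackets are at most $(4/a^2)\ln(1/\delta)$.
- The middle terms sum to at most $4N_T\eta^2/a\le\beta/2$, by (13).
- The last terms sum to at most $16\Gamma/a^2$, since $f_t^\top A'^{-1}f_t\le\ln(\det A'/\det A)$.

On this event $D\le\beta$ at all times. On a step with no query, we then have

$$|g_t|=|f_t^\top(\theta^*-\theta)|\le\sqrt{\beta f_t^\top A^{-1}f_t}\le\varepsilon/2 .$$

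Now (14) gives $|\mu_t-p_t|\le\varepsilon$. □

## 6. Conclusions and open problems

The smoothness of the link determines the worst-case label complexity of reliable selective sampling on arbitrary sequences. The rate (1) moves continuously from $d^2/\varepsilon^2$ for Lipschitz links toward the rate of BBQ as the smoothness grows. At the Lipschitz end, an oblivious adversary is as costly as an adaptive one. At the smooth end, recursive bias correction recovers almost the whole factor of d.

Three questions remain open. For an unknown link with $s>1$, we do not know whether the exponent $1+1/s$ is attainable. For the link with one kink, our bounds place the exponent of d between $3/2$ and $2$. Finally, the logarithmic factors in Theorem 1 are large, and we have not tested the algorithms empirically. A practical version would need to reuse labels across recursive calls.
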